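# How Many Particles Do Mixture Weights Save in the Ensemble Kalman Filter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis ensemble of the stochastic ensemble Kalman filter (EnKF) can be corrected with individual importance weights, as in the weighted EnKF, or with the previous-ensemble mixture weights of Klebanov, Schillings and Wrischnig. We determine how many particles each correction needs over any fixed number of cycles. We assume linear observations, additive Gaussian noise, data drawn from the model, multinomial resampling and gains that do not depend on the ensemble. The drift, the initial law and the dimension are arbitrary.

Our main result is a scalar recursion along the true trajectory. If its output tends to zero, the filter and its likelihood estimate are consistent. The ratio of estimated to true likelihood tends to zero if and only if the output diverges. For likelihood estimation, it follows that mixture weights never raise the order of the required ensemble size and can at best reduce it to its square root.

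For an isotropic linear-Gaussian model in steady state we compute the exact growth rate of this size with the dimension. At long horizons it is smaller than that of the standard optimal-proposal particle filter precisely when the observation variance is below the forecast variance. We also give a time-varying planar model in which enlarging the ensemble makes a consistent likelihood estimate collapse.

**Keywords.** Ensemble Kalman filter • Marginal particle filter • Sample size • Mutual information • Size-biasing

**2020 Mathematics Subject Classification.** 65C35 • 65C05 • 60G35 • 62M20

## 1 Introduction

The stochastic EnKF draws its $i$-th analysis particle from a Gaussian law determined by the $i$-th particle of the previous ensemble. The *weighted EnKF* (Papadakis et al., 2010) uses this law as an importance sampling proposal, one particle at a time. Klebanov, Schillings and Wrischnig (2026) call that scheme $\mathtt{II}_{\mathsf p}$. They introduce a scheme $\mathtt{MM}^{\mathsf{str}}_{\mathsf p}$ which keeps the same particles but averages both the target and the proposal over the ensemble. We abbreviate the two schemes to $\mathtt{II}$ and $\mathtt{MM}$.

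They prove that averaging cannot increase the variance of the weights. The price is $N^2$ density evaluations per cycle in place of $N$. This raises a question that a variance inequality does not answer: *how much smaller can the ensemble be?*

The answer cannot be read off from a single cycle. Table 1 shows our thresholds for the standard test problem in which the dynamics, the observation operator and both noise covariances equal $I_d$. After one cycle, mixture weights tie with the optimal proposal. After many cycles, they need exponentially fewer particles.

**Table 1.** Critical value of $N^{1/d}$ for consistent likelihood estimation as $d\to\infty$, with the model in steady state and the exact Kalman gain (Theorem 6.3).

| | One cycle | Many cycles |
|---|---|---|
| Weighted EnKF ($\mathtt{II}$) | 1.176 | 1.382 |
| Optimal-proposal particle filter | 1.144 | 1.345 |
| Mixture-weighted EnKF ($\mathtt{MM}$) | 1.144 | 1.272 |

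The difficulty is that a mixture weight is a ratio of two random sums. Near the critical ensemble size neither sum need be close to its mean, and both remember earlier resampling steps. We control them using a symmetry of the perturbed-observation update: the EnKF proposal, evaluated at the true state, is itself a conditional density of the model. Both sums then become likelihood ratios, and this gives matching upper and lower bounds.

**Contributions.** The standing assumptions are those of the abstract, made precise in Section 4. *Collapse* always refers to the likelihood estimate.

- **(C1) A criterion for every fixed horizon.** Theorem 5.1 characterizes collapse and gives a sufficient condition for consistency. It needs no moment or boundedness assumption.
- **(C2) A square-root law.** If $\mathtt{II}$ is consistent with $N$ particles, then $\mathtt{MM}$ is consistent with any $N'\gg N$. If $\mathtt{MM}$ is consistent with $N$ particles, then $\mathtt{II}$ is consistent with any $N'\gg N^2$ (Corollary 5.2). Both exponents are sharp.
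- **(C3) Exact rates.** For product models with finite mutual informations, the one-cycle threshold is a median of three information quantities (Corollary 6.2). For the isotropic steady-state Gaussian model we find the long-horizon threshold in closed form (Theorem 6.3).
- **(C4) Two extensions in the Gaussian model.** Proposition 6.4 treats the empirical gain. Proposition 6.5 shows that, for one cycle, the self-normalized filter also fails below the threshold.
- **(C5) More particles can be worse.** In Example 6.6, with $N\approx e^{\alpha n}$, the scheme $\mathtt{MM}$ is consistent for $4<\alpha<5$, collapses for $5<\alpha<7$, and is consistent for $\alpha>7$.

**Outline.** Sections 2 and 3 cover related work and notation. Section 4 defines the schemes, Section 5 proves the general criterion, Section 6 evaluates it, and Section 7 concludes. Auxiliary results are in the appendices.

## 2 Related Work

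For importance sampling with independent, identically distributed draws, Chatterjee and Diaconis (2018) showed that the required sample size is governed by the typical value of the density ratio under the target. Beh et al. (2026) give a necessary and sufficient condition for consistency in that setting. We also use the unbiased estimator of the normalizing constant as the test of failure, but our weights interact within and across cycles.

The collapse of particle filters was analyzed by Bengtsson, Bickel and Li (2008). Snyder, Bengtsson and Morzfeld (2015) showed that the optimal proposal minimizes degeneracy among sequential importance samplers with individual weights. Agapiou et al. (2017) and Sanz-Alonso and Wang (2021) compare proposals over one step through second moments. Morzfeld, Hodyss and Snyder (2017) study EnKF weights for the filtering density, using the exact Gaussian posterior and a fitted Gaussian proposal. Under simplifying assumptions they find linear growth of $N$ with the dimension. With the two ensemble mixtures in place of those Gaussians, we find exponential growth.

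The scheme $\mathtt{MM}$ is a stratified relative of the marginal particle filter (Klaas, de Freitas and Doucet, 2005). For a fixed model with bounded density ratios, Crucinio and Johansen (2023) prove that marginal weights do not increase the asymptotic variance. They leave the size of the benefit open. The gain from using all $N^2$ pairs of two samples also underlies product-form estimators (Kuntz, Crucinio and Johansen, 2022). We know of no earlier matching sample-size bounds for the mixture-weighted EnKF.

Our proofs use three existing ideas. The change of measure in Appendix A is the extended target of particle MCMC (Andrieu, Doucet and Holenstein, 2010), with the index distribution for mixture weights of Medina-Aguayo and Everitt (2019). Deciding $L^1$ convergence by size-biasing follows Lyons, Pemantle and Peres (1995). Appendix C uses Gaussian integration by parts with replicas, as in spin glass theory (Talagrand, 2011).

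## 3 Notation

The symbol $p(\cdot\mid\cdot)$ denotes conditional densities of the model, $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information, and $Y_t=(y_1,\dots,y_t)$. For a measure $\mu$, a kernel $k$ and a function $g$, put
$$\mu(g)=\int g\,d\mu,\qquad \mu k(x)=\int\mu(dx')\,k(x',x),\qquad kg(x')=\int k(x',x)g(x)\,dx.$$

We consider a sequence of problems indexed by $n\to\infty$. The horizon $T$ is fixed. Everything else, including the dimension and $N$, may depend on $n$.

For positive random variables, $U\lesssim V$ means that the sequence $U/V$ is tight, and $U\asymp V$ means $U\lesssim V\lesssim U$. These relations are preserved by finite sums and products. By Markov's inequality, $U\lesssim V$ holds if $\mathbb E[U/V]\le1$, and in particular if $V$ bounds a conditional expectation of $U$.

## 4 The Filtering Problem and the Weighted Schemes

Let $x_0\sim p_0$ and
$$x_t=f_t(x_{t-1})+\eta_t,\qquad y_t=H_tx_t+\epsilon_t,\qquad \eta_t\sim\mathcal N(0,Q_t),\quad \epsilon_t\sim\mathcal N(0,R_t).$$
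The initial state and the noises are independent, $f_t$ is measurable, and $Q_t,R_t$ are positive definite. The filtering law of $x_t$ given $Y_t$ is $p_t^{\mathsf{post}}$.

The gain $K_t$ may be any measurable function of $Y_{t-1}$, for instance the exact Kalman gain or a localized version of it. The EnKF prediction and analysis steps together move a particle $x'$ according to
$$q_t(x',\cdot)=\mathcal N\big((I-K_tH_t)f_t(x')+K_ty_t,\ \Sigma_t\big),\qquad \Sigma_t=(I-K_tH_t)Q_t(I-K_tH_t)^\top+K_tR_tK_t^\top.$$
The matrix $\Sigma_t$ is positive definite, since $K_t^\top v=0$ and $(I-K_tH_t)^\top v=0$ force $v=0$. The target kernel is
$$P_t(x',x)=\frac{p(x_t=x\mid x_{t-1}=x')\,p(y_t\mid x_t=x)}{p(y_t\mid Y_{t-1})}.$$
Its denominator cancels when the weights are normalized, so the algorithm does not need it.

**Algorithm 1.** Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $p_0$, and write $\mu_t=N^{-1}\sum_j\delta_{x_t^{(j)}}$. For $t=1,\dots,T$:

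1. **Prediction and analysis.** Draw $\tilde x_t^{(i)}\sim q_t(x_{t-1}^{(i)},\cdot)$ independently.
2. **Weights.** Set $w_t^{(i)}=v_t^{(i)}/\sum_kv_t^{(k)}$, where
$$v_t^{(i)}=\frac{P_t}{q_t}\big(x_{t-1}^{(i)},\tilde x_t^{(i)}\big)\quad\text{for }\mathtt{II},\qquad v_t^{(i)}=\frac{\mu_{t-1}P_t}{\mu_{t-1}q_t}\big(\tilde x_t^{(i)}\big)\quad\text{for }\mathtt{MM}.$$
3. **Resampling.** Draw the $x_t^{(j)}$ independently from $\sum_iw_t^{(i)}\delta_{\tilde x_t^{(i)}}$.

Klebanov et al. use systematic resampling and an empirical gain. We keep multinomial resampling throughout and return to their gain in Proposition 6.4.

The ratio of the usual particle estimate of $p(Y_t)$ to its true value is
$$\Lambda_t=\prod_{s=1}^t\frac1N\sum_{i=1}^Nv_s^{(i)},\qquad\Lambda_0=1.$$
Let $\mathbb P$ be the joint law of the states, the data and the particles.

**Definition 4.1.** A scheme is *consistent* if $\mathbb E|\Lambda_T-1|\to0$ and
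$$\sup_g\ \mathbb E\big|\mu_T(g)-p_T^{\mathsf{post}}(g)\big|\to0. \tag{4.1}$$
The supremum is over measurable functions of $x$ and $Y_T$ with $|g|\le1$. A scheme *collapses* if $\Lambda_T\to0$ in probability.

The following symmetry is the only property of the EnKF that our main theorem uses.

**Proposition 4.2 (the proposal as a model density).** Put $e_t=x_t-K_ty_t$. For every $x'$,
$$q_t(x',x_t)=p(e_t\mid x_{t-1}=x',Y_{t-1}),\qquad P_t(x',x_t)=\frac{p(e_t,y_t\mid x_{t-1}=x',Y_{t-1})}{p(y_t\mid Y_{t-1})}.$$

**Proof.** We have $e_t=(I-K_tH_t)(f_t(x_{t-1})+\eta_t)-K_t\epsilon_t$. Its conditional law is Gaussian with mean $(I-K_tH_t)f_t(x')$ and covariance $\Sigma_t$, which gives the first identity. The second holds because $(x_t,y_t)\mapsto(e_t,y_t)$ has unit Jacobian. ∎

## 5 The Required Ensemble Size

Define the following likelihood ratios, all evaluated along the true trajectory:
$$A_{s,t}=\frac{p(y_{s+1:t}\mid x_s,Y_s)}{p(y_{s+1:t}\mid Y_s)},\qquad B_{s,t}=\frac{p(y_{s+1:t-1},e_t\mid x_s,Y_s)}{p(y_{s+1:t-1},e_t\mid Y_s)},\qquad L_{s,t}=\frac{p(y_t\mid e_t,x_s,Y_{t-1})}{p(y_t\mid Y_{t-1})}.$$
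Here $0\le s<t$, and $A_{t,t}=1$. The index $s=-1$ means that $x_s$ is omitted, so $B_{-1,t}=1$ and $L_{-1,t}=p(y_t\mid e_t,Y_{t-1})/p(y_t\mid Y_{t-1})$.

Starting from $\omega_{-1}=1$ and $\omega_0=1/N$, set
$$\Xi_t=\sum_{s=0}^t\omega_sA_{s,t},\qquad
\omega_t=\frac{1+\Xi_{t-1}}N\times
\begin{cases}L_{t-1,t}&\text{for }\mathtt{II},\\[1ex]
\dfrac{\sum_{s=-1}^{t-1}\omega_sB_{s,t}L_{s,t}}{\sum_{s=-1}^{t-1}\omega_sB_{s,t}}&\text{for }\mathtt{MM}.\end{cases} \tag{5.1}$$

No particles enter this recursion. The proof will show that $\omega_t$ is the order of the weight that a particle placed on the true trajectory would receive. The effect of mixture weights is to replace $L_{t-1,t}$ by an average over all earlier times.

**Theorem 5.1.** Under the assumptions of Section 4, the following hold for both schemes.

- (a) If $\Xi_T\to0$ in probability, the scheme is consistent.
- (b) The scheme collapses if and only if $\Xi_T\to\infty$ in probability.
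- (c) The sequence $\Lambda_T$ is uniformly integrable if and only if $\Xi_T$ is tight.

**Proof.** Appendix A constructs a law $\mathbb P^*$ under which one particle follows the true trajectory. The states and data, and hence $\Xi_T$, have the same law as under $\mathbb P$. By Lemma A.1, $\Lambda_T$ is the density of $\mathbb P^*$ with respect to $\mathbb P$ on the data and particles. Thus
$$\mathbb E\min(\Lambda_T,1)=\mathbb E^*\min(1,1/\Lambda_T),\qquad \mathbb E\big[\Lambda_T\mathbf 1_{\Lambda_T>c}\big]=\mathbb P^*(\Lambda_T>c).$$
Lemma A.2 gives $\Lambda_T\asymp1+\Xi_T$ under $\mathbb P^*$, which proves (b) and (c). Lemma A.3 bounds both errors of Definition 4.1 in terms of a variable $\Delta\lesssim\Xi_T$, which proves (a). ∎

Klebanov et al. show that the variances of their estimators $\mathtt{II}(g)$ and $\mathtt{MM}^{\mathsf{str}}(g)$ are not ordered in general. The ensemble sizes of the two filters can nevertheless be compared in both directions.

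**Corollary 5.2 (square-root law).** Under the same assumptions:

- (a) If $\mathtt{II}$ is consistent with $N$ particles, then $\mathtt{MM}$ is consistent with $N'$ particles whenever $N'/N\to\infty$.
- (b) If $\mathtt{MM}$ is consistent with $N$ particles, then $\mathtt{II}$ is consistent with $N'$ particles whenever $N'/N^2\to\infty$.

**Proof.** For positive conditional densities and $\mathcal G\subset\mathcal G'$, we have $\mathbb E[p(Z\mid\mathcal G)/p(Z\mid\mathcal G')]=1$. Together with the Markov property, this gives
$$1\lesssim L_{s,t}\lesssim L_{t-1,t},\qquad B_{s,t}\lesssim A_{s,t-1}B_{t-1,t},\qquad A_{s,t-1}\lesssim A_{s,t},\qquad A_{t-1,t}\lesssim L_{t-1,t}, \tag{5.2}$$
where $A_{-1,t}=1$. Also, consistency implies that $\Xi_T$ is tight, by Theorem 5.1(c).

(a) For $N'\ge N$, induction in (5.1) gives
$$\omega_t^{\mathtt{MM}}(N')\lesssim\omega_t^{\mathtt{II}}(N')\le\frac N{N'}\,\omega_t^{\mathtt{II}}(N).$$
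Hence $\Xi_T^{\mathtt{MM}}(N')\to0$.

(b) For $\mathtt{MM}$, the first relation in (5.2) gives $\omega_t\gtrsim1/N$. The second gives $\sum_s\omega_sB_{s,t}\lesssim(1+\Xi_{t-1})B_{t-1,t}$. Keeping only $s=t-1$ in the numerator of (5.1), we obtain
$$\omega_t\gtrsim\omega_{t-1}L_{t-1,t}/N\gtrsim L_{t-1,t}/N^2.$$
Tightness of $\Xi_T$ therefore implies $S:=A_{0,T}+\sum_{t=1}^TL_{t-1,t}A_{t,T}\lesssim N^2$. For $\mathtt{II}$ with $N'$ particles, induction on $t$ now gives $\Xi_t\lesssim S/N'\to0$. ∎

Mixture weights can therefore save model runs. Computed directly, at cost $N^2$, they cannot reduce the order of the number of density evaluations.

## 6 Exact Exponential Rates

### 6.1 A recursion for the exponents

Suppose that $n^{-1}\log N\to\alpha>0$ and that, in probability,
$$n^{-1}\log A_{s,t}\to a_{s,t},\qquad n^{-1}\log B_{s,t}\to b_{s,t},\qquad n^{-1}\log L_{s,t}\to\ell_{s,t}, \tag{6.1}$$
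with finite constant limits. By the law of large numbers, this holds for $n$ independent copies of any model, each using its own copy of the gain, provided the following quantities for one copy are finite:
$$a_{s,t}=I(x_s;y_{s+1:t}\mid Y_s),\quad b_{s,t}=I(x_s;y_{s+1:t-1},e_t\mid Y_s),\quad \ell_{s,t}=I(x_s,e_t;y_t\mid Y_{t-1}).$$

Put $m_{-1}=0$ and $m_0=\alpha$. For $\mathtt{II}$ put $m_t=\alpha-\ell_{t-1,t}$, and for $\mathtt{MM}$ put
$$m_t=\alpha-\max_{-1\le s<t}(b_{s,t}+\ell_{s,t}-m_s)+\max_{-1\le s<t}(b_{s,t}-m_s). \tag{6.2}$$
Informally, $e^{nm_t}$ is the number of useful particles at time $t$.

**Theorem 6.1.** Assume (6.1). The scheme is consistent if $m_t>a_{t,T}$ for all $0\le t\le T$. It collapses if $m_t<a_{t,T}$ for some such $t$.

**Proof.** By (5.2), $a_{s,t}$ is nondecreasing in $t$. Induction in (5.1) shows that, as long as $m_s\ge a_{s,T}$ for $0\le s<t$, we have $n^{-1}\log(1+\Xi_{t-1})\to0$ and $n^{-1}\log\omega_t\to-m_t$. In the first case this gives $\Xi_T\to0$. In the second, the first violating index gives $\Xi_T\ge\omega_tA_{t,T}\to\infty$. Apply Theorem 5.1. ∎

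We call $\alpha_*$ the *threshold* if the scheme is consistent for $\alpha>\alpha_*$ and collapses for $\alpha<\alpha_*$.

**Corollary 6.2 (one cycle).** Assume (6.1) with $T=1$, and write $a=a_{0,1}$, $b=b_{0,1}$, $\ell=\ell_{0,1}$ and $\ell'=\ell_{-1,1}$. The threshold of $\mathtt{II}$ is $\ell$, and that of $\mathtt{MM}$ is
$$\operatorname{median}\Big\{\max(a,\ell'),\ \frac{b+\ell}2,\ \ell\Big\}.$$

**Proof.** By (5.2), $a,\ell'\le\ell$, which settles $\mathtt{II}$. For $\mathtt{MM}$, (6.2) gives $m_1=\alpha-\ell$ when $\alpha\le b$, and $m_1=\min(\alpha-\ell',\,2\alpha-b-\ell)$ when $\alpha\ge b$. This function is strictly increasing and vanishes at $\min\{\ell,\max(\ell',(b+\ell)/2)\}$. The remaining condition is $\alpha>a$. ∎

### 6.2 The steady-state Gaussian model

Let $n=d$, $f_t(x)=\beta x$ with $\beta>0$, and $H_t=I_d$. Let the noise covariances be $QI_d$ and $RI_d$ for fixed scalars $Q,R>0$. Take $p_0=\mathcal N(0,\sigma^2I_d)$ and the gain $KI_d$, where
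$$C=\beta^2\sigma^2+Q,\qquad K=\frac C{C+R},\qquad\sigma^2=(1-K)C.$$
Thus $C$ and $\sigma^2$ are the stationary forecast and analysis variances. Put
$$\rho=\beta(1-K),\qquad\psi=\frac{\beta\sigma}{\sqrt{C+R}},\qquad\tau^2=\frac QC,\qquad S_k=\sum_{j=0}^{k-1}\rho^{2j}.$$
Then $\rho^2+\psi^2+\tau^2=1$ and $\rho^2/\psi^2=R/C$. Finally, let
$$J=\tfrac12\log\frac CQ,\qquad \ell=\tfrac12\log\Big(1+\frac{\psi^2}{\tau^2}\Big),\qquad a_k=-\tfrac12\log(1-\psi^2S_k).$$

By the *optimal-proposal filter* we mean the filter that samples from $p(x_t\mid x_{t-1},y_t)$, weights, and then resamples. It is $\mathtt{II}$ with the gain $Q/(Q+R)$.

**Theorem 6.3.** In this model, define
$$\alpha_\infty=\min\{J,2\ell\}\ \text{ for }\mathtt{MM},\qquad \alpha_\infty=2\ell\ \text{ for }\mathtt{II},\qquad \alpha_\infty=a_1+\ell\ \text{ for the optimal-proposal filter}.$$

- (a) If $\alpha>\alpha_\infty$, the scheme is consistent for every fixed $T$. If $\alpha<\alpha_\infty$, it collapses for every sufficiently large fixed $T$.
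- (b) For $T=1$, the three thresholds are $\operatorname{median}\{a_1,J/2,\ell\}$, $\ell$ and $a_1$, respectively.
- (c) If $R\le C$, the threshold of $\mathtt{MM}$ at horizon $T$ is
$$\alpha_T=\max_{0\le t\le T}\frac{tJ+a_{T-t}}{t+1}.$$

**Proof.** Consider one coordinate. Let $z_t=(x_t-\mathbb E[x_t\mid Y_t])/\sigma$, and let $\nu_t$ be the standardized innovation. Then $z_t,\nu_1,\dots,\nu_t$ are independent standard normal variables, and $e_t-\sigma z_t$ is a function of $Y_{t-1}$. The Kalman recursion gives
$$\operatorname{Cov}(z_s,z_{s+k})=\rho^k,\qquad\operatorname{Cov}(z_s,\nu_{s+k})=\psi\rho^{k-1}.$$
Hence $\ell_{-1,t}=0$. For $s\ge0$, the exponents depend only on $k=t-s$. They are $a_k$ and
$$b_k=-\tfrac12\log(1-\psi^2S_{k-1}-\rho^{2k}),\qquad b_k+\ell_k=-\tfrac12\log(\tau^2S_k).$$
We use three consequences:

- $a_k$ increases strictly to $\ell=\ell_1$, and $\ell_k\le\ell$ by (5.2).
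- $b_k+\ell_k\le b_1+\ell=J$.
- $e^{-2b_k}$ is affine in $\rho^{2k}$ with limit $e^{-2\ell}$, so $b_k\le\max(b_1,\ell)$.

(a) For $t\ge1$, the scheme $\mathtt{II}$ has $m_t=\alpha-\ell$. The optimal proposal has $L_{t-1,t}=A_{t-1,t}$, so $m_t=\alpha-a_1$. Both claims follow from Theorem 6.1 and $a_k\uparrow\ell$.

Now consider $\mathtt{MM}$. If $\alpha>J$, both maxima in (6.2) vanish by induction, so $m_t=\alpha>\ell$. If $\alpha>2\ell$, then $m_t\ge\alpha-\ell>\ell$, because the two maxima differ by at most $\ell$. Either way the scheme is consistent.

Let $\alpha<\min\{J,2\ell\}$. It suffices to find $t\ge0$ with $m_t<\ell$, so suppose that $m_t\ge\ell$ for all $t\ge0$. Assume inductively that $m_0\ge\dots\ge m_{t-1}$. The first maximum in (6.2) is at least $J-m_{t-1}$, and the second is at most $(b_1-m_{t-1})_+$. Therefore
$$m_t\le\max\{m_{t-1}-(J-\alpha),\ \alpha-\ell\}.$$
Since $\alpha-\ell<\ell\le m_t$, it follows that $m_t\le m_{t-1}-(J-\alpha)$. Thus $m_t\to-\infty$, a contradiction.

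(b) This is Corollary 6.2.

(c) We have $\alpha_T<J$, so by (a) we may assume $\alpha\le J$. The condition $\rho^2\le\psi^2$ gives $b_k\le a_k$. As long as $m_s\ge a_{T-s}$ for $0\le s<t$, the second maximum in (6.2) is therefore zero. Inductively, the first equals $J-m_{t-1}$, and $m_t=\alpha-t(J-\alpha)$. Comparing this with $a_{T-t}$ gives the result. ∎

**Remark (comparison).** At long horizons, $\mathtt{MM}$ has a smaller exponent than the optimal-proposal filter exactly when $b_1<a_1$, that is, when $R<C$. This is compatible with Snyder et al. (2015), whose bound concerns individual weights. We claim no advantage over the fully adapted filter, which resamples before moving (Pitt and Shephard, 1999).

**Remark (sharpness).** As $R\to0$ we have $b_1/\ell\to0$, so $J/(2\ell)\to1/2$. Hence the exponent $2$ in Corollary 5.2(b) cannot be lowered. For $\beta<1$ and large $R$ we have $\ell<b_1$, and the two schemes have the same $\alpha_\infty$. Hence the exponent $1$ in Corollary 5.2(a) cannot be lowered either.

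The next two results each remove one restriction in this model. They are proved in Appendices B and C.

**Proposition 6.4 (empirical gain).** Run $\mathtt{MM}$ with the gain of Klebanov et al.,
$$\hat K_t=\hat C_t(\hat C_t+RI_d)^{-1},\qquad \hat C_t=\beta^2\operatorname{Cov}^{\mathsf{emp}}\big[(x_{t-1}^{(j)})_j\big]+QI_d.$$
If $\alpha>\min\{J,2\ell\}$, the scheme is consistent for every fixed $T$. If $R\le C$, it is consistent for $\alpha>\alpha_T$, and it collapses for all $\alpha<\alpha_T$ outside the finite set $\{\alpha_1,\dots,\alpha_{T-1}\}$.

**Proposition 6.5 (failure of the filter itself).** Run $\mathtt{MM}$ with the gain $KI_d$ and $T=1$. If $\alpha<\operatorname{median}\{a_1,J/2,\ell\}$, the filter error in (4.1) has a positive lower limit.

### 6.3 More particles can be worse

The two maxima in (6.2) have opposite signs, so a threshold need not exist.

**Example 6.6.** Take $d=2$, $T=4$, $f_t(x)=x$, $H_t=(1,0)$, $R_t=1$ and $p_0=\mathcal N(0,I_2)$. Use the exact Kalman gains, and let
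$$Q_t=\operatorname{diag}(e^{-2\lambda_tn},e^{-2\kappa_tn}),\qquad\lambda=(6,6,0,7),\qquad\kappa=(0,0,7,7).$$
Then $\mathtt{MM}$ is consistent for $\alpha\in(4,5)\cup(7,\infty)$ and collapses for $\alpha\in(5,7)$.

To see this, note that the two coordinates are independent, and that $K_t=(k_t,0)^\top$ with $k_t$ bounded away from $0$ and $1$. Up to a tight error, each logarithm in (6.1) is half the logarithm of a ratio of conditional covariance determinants.

The observations and the first coordinate of $e_t$ contain noise of order one. Given $(x_s,Y_{t-1})$, the two coordinates of $x_t$ have variances of orders $\sum_{s<r\le t}e^{-2\lambda_rn}$ and $\sum_{s<r\le t}e^{-2\kappa_rn}$. If $V$ denotes the first of these variances, then
$$\operatorname{Var}(y_t\mid e_t,x_s,Y_{t-1})=\frac V{(1-k_t)^2V+k_t^2},$$
which is of order $V$. Consequently $\ell_{-1,t}=0$ and, for $s\ge0$,
$$a_{s,t}=0,\qquad b_{s,t}=\min_{s<r\le t}\kappa_r,\qquad\ell_{s,t}=\min_{s<r\le t}\lambda_r.$$

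For $\alpha>4$, recursion (6.2) gives the positive values
$$m_1=\min(\alpha,2\alpha-6),\qquad m_2=\min(\alpha,3\alpha-12),\qquad m_3=\alpha,$$
and then
$$m_4=\alpha-(14-\alpha)_++(7-m_2)_+=\begin{cases}5-\alpha,&4<\alpha\le6,\\ \alpha-7,&6\le\alpha\le7,\\ \min(\alpha,2\alpha-14),&\alpha\ge7.\end{cases}$$
Theorem 6.1 proves the claim.

Informally, the first two cycles leave $e^{nm_2}$ families, whose second coordinates then barely move. In the last cycle, a particle receives weight only if its first coordinate lands within $e^{-7n}$ of a previous member of its own family. A larger ensemble produces so many more families that the number of such pairs, $N^2e^{-nm_2-7n}$, decreases.

## 7 Conclusion

Under the assumptions of Section 4, one scalar recursion decides whether the likelihood estimate of the mixture-weighted EnKF collapses. The saving over individual weights ranges from nothing to a square root, and a one-cycle analysis can miss most of it.

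Several questions remain. We proved failure of the self-normalized filter only for one cycle of the Gaussian model, and we treated the empirical gain only in that model. Our limits keep $T$ fixed, so they give no time-uniform bound. Systematic resampling and the current-ensemble schemes are not covered. For the latter, the proposal is conditioned on the forecast particle and Proposition 4.2 does not apply.

## A Auxiliary Results for the Proof of Theorem 5.1

Let $\mathcal F_t$ be generated by $Y_t$ and all particles and resampling indices up to the end of cycle $t$. Let $\tilde{\mathcal F}_t$ be the corresponding $\sigma$-algebra just before resampling. Put
$$\gamma_t=\Lambda_t\mu_t,\qquad\tilde\gamma_t=\Lambda_t\sum_iw_t^{(i)}\delta_{\tilde x_t^{(i)}},\qquad\tilde\gamma_0=\gamma_0,\qquad\tilde{\mathcal F}_0=\mathcal F_0.$$

To define $\mathbb P^*$, first draw the states and data from the model. Then run Algorithm 1 with the following changes.

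- Initially, choose $j_0$ uniformly and set $x_0^{(j_0)}=x_0$.
- In step 1, choose an index $i_t$ and set $\tilde x_t^{(i_t)}=x_t$. For $\mathtt{II}$, take $i_t=j_{t-1}$. For $\mathtt{MM}$, take $i_t=i$ with probability proportional to $q_t(x_{t-1}^{(i)},x_t)$.
- In step 3, choose $j_t$ uniformly and give this particle the ancestor $i_t$.

All other draws are unchanged. Write $\hat\omega_0=1/N$ and $\hat\omega_t=\Lambda_tw_t^{(i_t)}=\Lambda_{t-1}v_t^{(i_t)}/N$. Explicitly,
$$\hat\omega_t=\frac{\Lambda_{t-1}}N\frac{P_t}{q_t}(x_{t-1},x_t)\quad\text{for }\mathtt{II},\qquad\hat\omega_t=\frac{\Lambda_{t-1}}N\frac{\gamma_{t-1}P_t}{\gamma_{t-1}q_t}(x_t)\quad\text{for }\mathtt{MM}. \tag{A.1}$$

**Lemma A.1 (change of measure).** For $F\in\mathcal F_t$ and, when $t\ge1$, $\tilde F\in\tilde{\mathcal F}_t$,
$$\mathbb P^*(F,\,j_t=j)=\mathbb E[\mathbf 1_F\Lambda_t/N],\qquad\mathbb P^*(\tilde F,\,i_t=i)=\mathbb E[\mathbf 1_{\tilde F}\Lambda_tw_t^{(i)}].$$
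In particular, $d\mathbb P^*/d\mathbb P=\Lambda_t$ on $\mathcal F_t$, and under $\mathbb P^*$ the law of $x_t$ given $\mathcal F_t$ is $\mu_t$.

**Proof.** The case $t=0$ is immediate. For the induction step, condition on $\mathcal F_{t-1}$ and $j_{t-1}=j$. Under $\mathbb P^*$, the pair $(x_t,y_t)$ follows the model started at $x_{t-1}^{(j)}$. Under $\mathbb P$, given $\mathcal F_{t-1}$, the observation $y_t$ has density $p(y_t\mid Y_{t-1})$.

The conditional density ratio for $y_t$ and the new particles, together with the event $i_t=i$, is therefore
$$r_{ij}\,\frac{P_t(x_{t-1}^{(j)},\tilde x_t^{(i)})}{q_t(x_{t-1}^{(i)},\tilde x_t^{(i)})},\qquad r_{ij}=\mathbf 1_{i=j}\ \text{ for }\mathtt{II},\qquad r_{ij}=\frac{q_t(x_{t-1}^{(i)},\tilde x_t^{(i)})}{N\mu_{t-1}q_t(\tilde x_t^{(i)})}\ \text{ for }\mathtt{MM}.$$
Multiplying by $\Lambda_{t-1}/N$ and summing over $j$ gives $\Lambda_{t-1}v_t^{(i)}/N=\Lambda_tw_t^{(i)}$.

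Resampling with $j_t=j$ contributes the factor $1/(Nw_t^{(i)})$ if particle $j$ has ancestor $i$, and zero otherwise. Summing over $i$ gives $\Lambda_t/N$. ∎

Let $\mathcal G_t$ and $\tilde{\mathcal G}_t$ be obtained from $\mathcal F_t$ and $\tilde{\mathcal F}_t$ by adjoining all true states, all data and the indices chosen so far. Let $g\ge0$ be a function that may depend on the true states and data. Under $\mathbb P^*$,
$$\begin{aligned}
\mathbb E^*[\gamma_0(g)\mid x_{0:T},Y_T]&\le p_0(g)+\hat\omega_0\,g(x_0),\\
\mathbb E^*[\tilde\gamma_t(g)\mid\mathcal G_{t-1}]&\le\gamma_{t-1}(P_tg)+\hat\omega_t\,g(x_t),\\
\mathbb E^*[\gamma_t(g)\mid\tilde{\mathcal G}_t]&\le\tilde\gamma_t(g)+(\Lambda_t/N)\,g(x_t).
\end{aligned} \tag{A.2}$$
Each last term is the contribution of the distinguished particle. It is measurable with respect to the conditioning, by (A.1) in the second line. The other particles have their usual laws, and adding the omitted nonnegative term to their expected contribution gives the first term. For $\mathtt{MM}$ this uses $\sum_iq_t(x_{t-1}^{(i)},\cdot)=N\mu_{t-1}q_t$.

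Lemma A.1 also gives $\mathbb E^*[1/(Nw_t^{(i_t)})]=\mathbb E\Lambda_t=1$. Hence
$$\Lambda_t/N\lesssim\hat\omega_t. \tag{A.3}$$

**Lemma A.2 (two-sided estimate).** Under $\mathbb P^*$, $\hat\omega_t\asymp\omega_t$ and $\Lambda_t\asymp1+\Xi_t$ for $0\le t\le T$.

**Proof.** Let $Z$ be empty or, for $t<T$, equal to $e_{t+1}$ or $(e_{t+1},y_{t+1})$. For $0\le s\le t$ put
$$\varphi_s(x)=\frac{p(y_{s+1:t},Z\mid x_s=x,Y_s)}{p(y_{s+1:t},Z\mid Y_s)}.$$
Then $\varphi_{s-1}=P_s\varphi_s$ and $p_0(\varphi_0)=1$. We claim that
$$\gamma_t(\varphi_t)\asymp1+\sum_{s=0}^t\hat\omega_s\varphi_s(x_s). \tag{A.4}$$

The upper bound follows by applying (A.2) successively with $g=\varphi_s$ and using (A.3).

For the lower bound, note that under $\mathbb P$ the density of $Z$ given $\mathcal F_t$ is $p(Z\mid Y_t)$. Under $\mathbb P^*$ it is $\int p(Z\mid x_t=x,Y_t)\,\mu_t(dx)$, by Lemma A.1. So $\gamma_t(\varphi_t)$ is the density $d\mathbb P^*/d\mathbb P$ on $\mathcal F_t\vee\sigma(Z)$. For every $V\ge0$ measurable with respect to this $\sigma$-algebra,
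$$\mathbb E^*[V/\gamma_t(\varphi_t)]=\mathbb EV.$$
The choice $V=1$ gives $1\lesssim\gamma_t(\varphi_t)$. Next take $V=\tilde\gamma_s(\varphi_s)$. Under $\mathbb P$ we have $\mathbb E[\varphi_s(x)\mid\tilde{\mathcal F}_s]=1$ for every $x$, so $\mathbb EV=\mathbb E\Lambda_s=1$. Under $\mathbb P^*$ we have $V\ge\hat\omega_s\varphi_s(x_s)$. This proves (A.4).

For the three choices of $Z$, the value $\varphi_s(x_s)$ is, respectively,
$$A_{s,t},\qquad B_{s,t+1},\qquad B_{s,t+1}L_{s,t+1}/L_{-1,t+1}.$$
Assume that $\hat\omega_s\asymp\omega_s$ for $s\le t$, which holds for $t=0$. The first choice gives $\Lambda_t\asymp1+\Xi_t$. By Proposition 4.2, the other two give
$$\frac{\gamma_tq_{t+1}(x_{t+1})}{p(e_{t+1}\mid Y_t)}\asymp\sum_{s=-1}^t\omega_sB_{s,t+1},\qquad\frac{\gamma_tP_{t+1}(x_{t+1})}{p(e_{t+1}\mid Y_t)}\asymp\sum_{s=-1}^t\omega_sB_{s,t+1}L_{s,t+1}.$$
The same proposition gives $(P_{t+1}/q_{t+1})(x_t,x_{t+1})=L_{t,t+1}$. Substitution in (A.1) yields $\hat\omega_{t+1}\asymp\omega_{t+1}$ for both schemes. ∎

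**Lemma A.3 (error bound).** Let $\Delta=\sum_{t=0}^T(\hat\omega_t+\Lambda_t/N)A_{t,T}$. Then $\Delta\lesssim\Xi_T$ under $\mathbb P^*$. For every $\delta>0$, both errors in Definition 4.1 are at most $72\sqrt{\delta+\mathbb P^*(\Delta>\delta)}$.

**Proof.** The first assertion follows from (A.3) and Lemma A.2.

For $|g|\le1$, put $G=(2+g)/(2+p_T^{\mathsf{post}}(g))$, which takes values in $[1/3,3]$. Let $G_t=P_{t+1}\cdots P_TG$, so that $G_t(x_t)\le3A_{t,T}$. Consider the sequence
$$M_0=p_0(G_0)=1,\quad M_1=\gamma_0(G_0),\quad M_2=\tilde\gamma_1(G_1),\quad M_3=\gamma_1(G_1),\quad\dots,$$
which ends with $M=\gamma_T(G)$. By (A.2), the conditional mean of $M_k$ is at most $M_{k-1}+c_k$, where $c_k\ge0$ is predictable and $\sum_kc_k\le3\Delta$.

Multiply this inequality by the predictable indicator $\mathbf 1\{c_1+\dots+c_k\le3\delta\}$, which decreases in $k$, and iterate. This gives
$$\mathbb E^*[M\mathbf 1_{\Delta\le\delta}\mid x_{0:T},Y_T]\le1+3\delta.$$

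Let $\mathbb P^G$ be the probability measure with density $G(x_T)$ relative to $\mathbb P^*$. By Lemma A.1, its density relative to $\mathbb P$ on $\mathcal F_T$ is $M$, so $\mathbb E^G[1/M]=1$. Since $(1-1/M)_+^2\le\min\{1,\,M+1/M-2\}$,
$$\mathbb E^G(1-1/M)_+^2\le3\delta+3\,\mathbb P^G(\Delta>\delta)\le9\big(\delta+\mathbb P^*(\Delta>\delta)\big).$$
Therefore
$$\mathbb E|M-1|=2\,\mathbb E^G(1-1/M)_+\le6\sqrt{\delta+\mathbb P^*(\Delta>\delta)}.$$
The case $g=0$ bounds $\mathbb E|\Lambda_T-1|$. Finally, $|\mu_T(g)-p_T^{\mathsf{post}}(g)|\le3|M-1|+9|\Lambda_T-1|$. ∎

## B Proof of Proposition 6.4

Continue to define $e_t$, $A$, $B$, $L$ and $m_t$ using the exact gain. Lemma A.1, the estimates (A.2)–(A.4) and the error bound in Lemma A.3 hold for any $\mathcal F_{t-1}$-measurable gain. Only the use of Proposition 4.2 for the proposal needs to be replaced.

Call an event *overwhelming* if it fails with probability at most $e^{-cd}$ for some $c>0$ and all large $d$. The constant $c$ may change from line to line. Relations (A.3) and (A.4) come from finitely many applications of Markov's inequality. For every $\varepsilon>0$, they therefore hold up to factors $e^{\varepsilon d}$ on an overwhelming event. The logarithms of $A$, $B$ and $L$ are sums of $d$ independent copies of Gaussian quadratic polynomials. They are overwhelmingly within $\varepsilon d$ of their means.

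Let $(\mathrm H_t)$ be the statement that, for every $\varepsilon>0$, the bounds $|\log\hat\omega_s+m_sd|\le\varepsilon d$ for $0\le s\le t$ hold overwhelmingly under $\mathbb P^*$. Clearly $(\mathrm H_0)$ holds. We show that
$$(\mathrm H_t)\ \text{ and }\ m_s>a_{t-s}\text{ for }0\le s\le t\quad\Longrightarrow\quad\text{consistency at horizon }t\ \text{ and }\ (\mathrm H_{t+1}). \tag{B.1}$$

Under these hypotheses, $\Delta\le e^{-cd}$ overwhelmingly at horizon $t$. By Lemma A.3, both errors at that horizon are exponentially small.

Since $0\preceq\hat K_s\preceq I_d$, every particle norm is bounded by a constant times the largest norm among $O(N)$ Gaussian vectors with bounded covariances. As $\log N=O(d)$, all particles overwhelmingly have norm at most $d$ under $\mathbb P$. Apply the filter error bound to the $O(d^2)$ coordinates and products of two coordinates, cut off outside this ball. The posterior moments outside the ball are exponentially small in expectation. It follows that $\|\hat K_{t+1}-KI_d\|\le e^{-cd}$ overwhelmingly.

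These events belong to $\mathcal F_t$. Because $\mathbb E|\Lambda_t-1|\le e^{-cd}$, they are also overwhelming under $\mathbb P^*$. On them, and on the overwhelming event $|x_{t+1}|,|y_{t+1}|\le d$, changing the gain alters $\log q_{t+1}(x_t^{(j)},x_{t+1})$ by $o(1)$, uniformly in $j$. The last step of Lemma A.2 now gives $(\mathrm H_{t+1})$, which proves (B.1).

In both consistency claims, the proof of Theorem 6.3 gives $m_s>a_{T-s}$ for all $0\le s\le T$. So (B.1) applies at every step.

For collapse, set $\alpha_0=0$. The sequence $\alpha_t$ is strictly increasing, so $\alpha_{T'-1}<\alpha<\alpha_{T'}$ for some $T'\le T$. By (B.1), $(\mathrm H_{T'})$ holds. Some $s$ satisfies $m_s<a_{T'-s}$, so (A.4) gives $\Lambda_{T'}\to\infty$ under $\mathbb P^*$. Hence $\mathbb E\min(\Lambda_{T'},1)\to0$. By Lemma A.1, $\Lambda_t$ is a $\mathbb P$-martingale, and Jensen's inequality gives the same limit at $T$. ∎

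## C Proof of Proposition 6.5

Suppose that (4.1) holds along a subsequence. By Jensen's inequality, it also holds for the weighted ensemble before resampling. We show that some old particle and some new particle must then be jointly typical, and we count the particles needed for this.

**Setup.** Put
$$u_j=x_0^{(j)}/\sigma,\qquad z_i=(\tilde x_1^{(i)}-Ky_1)/\sigma,\qquad\nu=y_1/\sqrt{C+R},\qquad\zeta_{ij}=u_j-\rho z_i-\psi\nu.$$
The pairs $(u_i,z_i)$ are independent of each other and of $\nu$. Each consists of two standard Gaussian vectors with correlation $\rho$.

For the true states, the corresponding $z,\nu,\zeta$ are independent and centered, with covariances $I_d,I_d,\tau^2I_d$. In particular, the posterior law of $z$ is standard Gaussian. Proposition 4.2 and Bayes' rule give $w_1^{(i)}=\sum_jW_{ij}$, where $\sum_{ij}W_{ij}=1$ and
$$W_{ij}\propto\frac{e^{\theta_{ij}}}{\sum_ke^{\iota_{ik}}},\qquad\theta_{ij}=\frac{|u_j|^2}2-\frac{|\zeta_{ij}|^2}{2\tau^2},\qquad\iota_{ij}=\frac{|u_j|^2}2-\frac{|u_j-\rho z_i|^2}{2(1-\rho^2)}.$$

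Write $r_{ij}=e^{\iota_{ij}}/\sum_ke^{\iota_{ik}}$, $\langle F\rangle=\sum_{ij}W_{ij}F_{ij}$ and $(v,v')=v\cdot v'/d$. Let $F\approx F'$ mean $\mathbb E\langle|F-F'|\rangle\to0$. Note that $\mathbb E\langle O\tanh O\rangle\to0$ implies $O\approx0$.

Let $M$ be one plus the maximum of $(u_j,u_j)$, $(z_i,z_i)$ and $(\nu,\nu)$. Since $\log N=O(d)$, every moment of $M$ is bounded uniformly in $d$. This upgrades convergence in probability to convergence in mean below.

**Step 1: small overlaps.** Testing with indicators of shells gives $(z,z)\approx1$. Let $z'$ be a second, independent draw from the weighted ensemble. The kernel $\exp(-\lambda|z-z'|^2/d)$ is an average over $\xi$ of
$$\cos(\xi\cdot z)\cos(\xi\cdot z')+\sin(\xi\cdot z)\sin(\xi\cdot z').$$
By hypothesis, its average over the two draws therefore tends to $e^{-2\lambda}$. Taking $\lambda=1,2$ shows that $|z-z'|^2/d$ concentrates at $2$. Thus $\chi:=\langle|(z,z')|\rangle\to0$ in mean.

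For any $|\phi_{ij}|\le1$, expanding the square gives
$$|\langle\phi z\rangle|^2/d\le\chi. \tag{C.1}$$
Choosing $\phi$ to be a sign gives $\langle|(z,v)|\rangle\le\sqrt{\chi\,(v,v)}$ for any random vector $v$ that does not depend on $(i,j)$. In particular, $(z,\nu)\approx0$.

**Step 2: no dominant ancestor.** Put $\phi=\tanh(z,\zeta)$. We have $\nabla_\nu\theta=\psi\zeta/\tau^2$, and $\iota$ does not involve $\nu$. Gaussian integration by parts in $\nu$ gives
$$\mathbb E(\langle\phi z\rangle,\nu)=\frac\psi{\tau^2}\,\mathbb E\big[\langle\phi\,(z,\zeta)\rangle-(\langle\phi z\rangle,\langle\zeta\rangle)\big]+O(1/d).$$
By (C.1), it follows that $(z,\zeta)\approx0$, and hence $(z,u)\approx\rho$.

Let $h_j=\sum_iW_{ij}$, and let $j^*$ maximize $h_j$. Then
$$\rho h_{j^*}\le\langle|\rho-(z,u)|\rangle+\langle|(z,u_{j^*})|\rangle\to0\quad\text{in mean}.$$

**Step 3: joint typicality.** Let $F_{ij}=\phi_{ij}V_{ij}/d$, where $V_{ij}\in\{z_i,\nu,\zeta_{ij}\}$ and $\phi_{ij}$ is one of the smooth functions listed below, all bounded by one. Integrate $W_{ij}F_{ij}$ by parts in $u_j$. When $i=j$, hold $z_j$ fixed. When $i\ne j$, hold $z_j-\rho u_j$ fixed.

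In both cases $z_i$ is fixed. The logarithmic gradient of the Gaussian density times the unnormalized $W_{ij}$ is
$$-\zeta_{ij}/\tau^2+(\delta_{ij}-r_{ij})\nabla\iota_{ij},\qquad\nabla\iota_{ij}=u_j-\frac{\psi\nu+\zeta_{ij}}{1-\rho^2}.$$
The logarithmic gradient of the normalizing constant of $W$ has norm $O(\sqrt{Md}\,h_j')$, where
$$h_j'=h_j+\sum_kw_1^{(k)}r_{kj}+w_1^{(j)},\qquad\sum_jh_j'=3.$$
After summation over $i$ and $j$, its contribution is $O(Mh_{j^*})$, which tends to zero in mean. Therefore
$$\mathbb E\big\langle\operatorname{div}_uF-F\cdot\zeta/\tau^2+(\delta-r)\,F\cdot\nabla\iota\big\rangle\to0.$$

We apply this identity three times.

- Take $V=z$, with $\phi_{ij}=1$ for $i=j$ and $\phi_{ij}=-1$ otherwise. The divergence is zero, $(z,\zeta)\approx0$ and $(z,\nabla\iota)\approx\rho>0$. Hence $\delta-r\approx0$.
- Take $V=\nu$ and $\phi=\tanh(\nu,\zeta)$. The divergence is $O(M/d)$. Hence $(\nu,\zeta)\approx0$.
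- Take $V=\zeta$ and $\phi=\tanh((\zeta,\zeta)-\tau^2)$. The divergence is $\phi+O(M/d)$. Hence $(\zeta,\zeta)\approx\tau^2$.

So, with probability tending to one, some triple $(u_j,z_i,\nu)$ has a normalized Gram matrix within $o(1)$ of the covariance matrix of one coordinate of the true triple.

**Step 4: counting.** Regard $A_{0,1}$, $L_{0,1}$ and $B_{0,1}L_{0,1}$ as functions of $(u,z,\nu)$. Their logarithms, divided by $d$, are affine functions of the normalized Gram matrix. At the triple from Step 3, these equal $a_1+o(1)$, $\ell+o(1)$ and $J+o(1)$.

Under $\mathbb P$, each of the following has mean one:

- the $N$ values $A_{0,1}(u_j,\nu)$;
- the $N$ values $L_{0,1}(u_i,z_i,\nu)$;
- the $N(N-1)$ values $(B_{0,1}L_{0,1})(u_j,z_i,\nu)$ with $i\ne j$.

Markov's inequality and a union bound force $\alpha\ge a_1$, and either $\alpha\ge\ell$ or $2\alpha\ge J$. Since $a_1\le\ell$, this means $\alpha\ge\operatorname{median}\{a_1,J/2,\ell\}$, a contradiction. ∎
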